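\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Amc}{\mathcal{A}}
\newcommand{\Bmc}{\mathcal{B}}
\newcommand{\Dmc}{\mathcal{D}}
\newcommand{\Imc}{\mathcal{I}}
\newcommand{\Jmc}{\mathcal{J}}
\newcommand{\Qmc}{\mathcal{Q}}
\newcommand{\Smc}{\mathcal{S}}
\newcommand{\Tmc}{\mathcal{T}}
\newcommand{\Umc}{\mathcal{U}}
\newcommand{\Wmc}{\mathcal{W}}
\newcommand{\ALCFI}{\ensuremath{\mathcal{ALCFI}}}
\newcommand{\ALCI}{\ensuremath{\mathcal{ALCI}}}
\newcommand{\ELI}{\ensuremath{\mathcal{ELI}}}
\newcommand{\Ind}{\mathsf{Ind}}
\newcommand{\sig}{\mathsf{sig}}
\newcommand{\tail}{\mathsf{tail}}
\newcommand{\func}{\mathsf{func}}
\newcommand{\goal}{\mathsf{goal}}
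\newcommand{\body}{\mathsf{body}}
\newcommand{\PTime}{\textup{\textsc{PTime}}}
\newcommand{\coNP}{\textup{\textsc{coNP}}}
\newcommand{\Conj}{\mathop{\mbox{\Large$\sqcap$}}}

\title{A Short Proof of the Data Complexity Dichotomy\\
for \ALCFI-Ontologies of Depth One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Lutz and Wolter proved a dichotomy for ontologies of depth one in
  the description logic \ALCFI. Either all positive existential
  queries are rewritable into monadic Datalog with inequalities, and
  thus have \PTime{} data complexity, or query evaluation is
  \coNP-complete already for acyclic conjunctive queries. We give a
  short and self-contained proof of this theorem. In the tractable
  case, we close the data under all valid rules of bounded size and
  then assemble a model from models of small neighborhoods. The
  assembled model shows that every certain answer follows from a
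  bounded part of the closed data, which gives the rewriting directly.
\end{abstract}

\section{Introduction}

In ontology-mediated querying, a query is posed to incomplete data, and
an answer counts only if it holds in all models of the data and an
ontology. In description logic (DL), the ontology is called a TBox and
the data an ABox. When the TBox and the query are fixed, evaluation in
expressive DLs is in \coNP{} and can be \coNP-hard
\cite{Sch93,GLHS08}. Many individual TBoxes behave better than their
language suggests, however, and Lutz and Wolter \cite{LW12,LW17}
proposed to classify TBoxes one at a time, quantifying over the
queries.

Their first main result concerns TBoxes in \ALCFI, the extension of
$\mathcal{ALC}$ with functional and inverse roles, that have
\emph{depth one}, meaning that quantifiers are not nested. It covers
positive existential queries (PEQs), conjunctive queries (CQs), and
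tree-shaped CQs with one answer variable (ELIQs). The aim of this paper
is to give a simpler proof of that result
\cite[Theorem~5.2]{LW17}. Complexity means data complexity throughout.

\medskip\noindent
1. For every \ALCFI-TBox of depth one, either all PEQs are rewritable
into monadic Datalog with inequalities and can be evaluated in \PTime,
or evaluation is \coNP-complete for each of the classes PEQ, CQ, and
ELIQ (Theorem~\ref{thm:dichotomy}).

\medskip\noindent
We use the same dividing line as Lutz and Wolter. A TBox is
\emph{materializable} if it has, together with each ABox consistent
with it, a model in which the individuals satisfy only the entailed
ELIQs. Hardness in the non-materializable case is the easier half, and
we prove it by a one-step variant of their reduction.

Most of the work in \cite{LW17} lies in the other half, which has three
stages. First, a materialization of the infinite unraveling of the ABox
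is made uniform and folded back onto the ABox, showing that the TBox is
\emph{unraveling tolerant} (Theorem~5.1 there). Second, another model
construction shows that a Datalog program over sets of types evaluates
ELIQs under such TBoxes (Lemma~4.5). Third, PEQs are reduced to ELIQs by
decomposing matches and by a pumping argument (Theorem~3.12). The last
stage rests on characterizations of materializations by simulations and
homomorphisms (Theorems~3.7 and~3.9). We replace all three stages with
one statement.

\medskip\noindent
2. Let $\Tmc$ be a materializable \ALCFI-TBox of depth one, and let
$\Amc$ be an ABox that is \emph{saturated}, that is, contains the
concept assertions that follow from its small parts. Then each certain
answer to a PEQ $q$ on $\Amc$ is a certain answer on a sub-ABox with a
number of individuals bounded in terms of $\Tmc$ and $q$
(Theorem~\ref{thm:locality}).

\medskip\noindent
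The reason is as follows. A TBox of depth one sees only the concept
names at an element and at its neighbors. All it can see of an
individual is thus present in a sub-ABox of bounded size, the
\emph{star} of the individual. We materialize each star separately. By
saturation, none of these models adds a concept name of $\Tmc$ to an
individual, so they fit together. A match of $q$ in the resulting model
involves only boundedly many stars, and these stars entail the
answer. Given Point~2, the rewriting needs no design: it consists of
all valid rules up to a fixed size.

The only external results in the proof are the compactness theorem and
the NP-hardness of 3SAT. For completeness we also prove the \coNP{}
upper bound at depth one, which \cite{LW17} takes from the
literature. We do not reprove the results of \cite{LW17} on unraveling
tolerance, on the connection to constraint satisfaction, or on
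non-dichotomy and undecidability at higher depth.

\subsection*{Related Work}

Materializability, the compactness argument that turns its failure into
an entailed disjunction, and the use of padding to express a
disjunction by an ELIQ are due to Lutz and Wolter \cite{LW17}. Their
reduction builds on one by Schaerf \cite{Sch93}.

Hernich, Lutz, Papacchini, and Wolter \cite{HLPW17a} extend the
dichotomy between Datalog$^{\neq}$-rewritability and \coNP-hardness to
several guarded logics, including $\mathcal{ALCHIQ}$ at depth one and
$\mathcal{ALCHIF}$ at depth two. Their proof again passes from
materializability to unraveling tolerance and from there to
Datalog. They also build models by hooking interpretations to the data,
and they decide materializability at depth one by reducing it to small
star-shaped instances, called bouquets. Our stars are close relatives
of these. In \cite{HLPW17b}, the same authors use the results of
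\cite{LW17} to replace tractable \ALCFI-TBoxes of depth one with Horn
TBoxes; see also \cite{HLPW18}.

Collecting all valid rules of bounded size is the idea behind the
canonical Datalog programs of Feder and Vardi \cite{FV98}. Closest to
our argument is the rewriting for guarded tuple-generating dependencies
by B\'ar\'any, Benedikt, and ten Cate \cite[Section~5]{BBtC18}, who
close the data under derived full rules and extend fact-saturated
structures to models. Their constraints are Horn. What we add is that
this method applies directly to materializable TBoxes of depth one,
which need not be Horn, once stars take the place of guarded sets.

\section{Preliminaries}

We fix notation, mostly following \cite{LW17}, and record three
elementary facts about queries.

A \emph{role} is a role name $r$ or its inverse $r^-$, with
$(r^-)^-=r$. \emph{Concepts} are built from concept names, $\top$, and
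$\bot$ using $\neg$, $\sqcap$, $\sqcup$, and the restrictions
$\exists r.C$ and $\forall r.C$, where $r$ is a role. An
\emph{\ELI-concept} uses only concept names, $\top$, $\sqcap$, and
$\exists r.C$. An \emph{\ALCFI-TBox} $\Tmc$ is a finite set of
inclusions $C\sqsubseteq D$ and statements $\func(r)$ for roles $r$. It
has \emph{depth one} if no restriction occurs inside another. We write
$\sig(\Tmc)$ for the set of concept and role names in $\Tmc$, and
likewise for queries. The \emph{roles of $\Tmc$} are its role names and
their inverses.

The semantics is the usual one. We call $e$ an \emph{$r$-neighbor} of
$d$ in an interpretation $\Imc$ if $(d,e)\in r^\Imc$, so $\func(r)$ says
that no element has two $r$-neighbors. A disjoint union of models of
$\Tmc$ is a model of $\Tmc$. The restriction of $\Imc$ to a set $Y$ of
elements is denoted by $\Imc|_Y$.

An \emph{ABox} $\Amc$ consists of a non-empty finite set $\Ind(\Amc)$ of
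individuals and finitely many assertions $A(a)$ and $r(a,b)$ about
them, with $A$ a concept name and $r$ a role name. We identify
$r^-(b,a)$ with $r(a,b)$, regard ABoxes as finite interpretations, and
write $\Bmc\subseteq\Amc$ for inclusion of both individuals and
assertions. A \emph{model} of $\Amc$ has the individuals among its
elements and satisfies the assertions; in particular, distinct
individuals are distinct elements. An ABox is \emph{consistent} with
$\Tmc$ if the two have a common model. For convenience, we admit
individuals that occur in no assertion. This does not affect
complexity, as one can label them with a concept name foreign to the
TBox and the query.

A \emph{PEQ} $q(\vec x)$ is a formula built from atoms $A(x)$,
$\top(x)$, and $r(x,y)$ using $\wedge$, $\vee$, and $\exists$. A
\emph{CQ} is a PEQ that does not use $\vee$. An \emph{ELIQ} is the CQ
$C(x)$ expressed by an \ELI-concept $C$. For a tuple $\vec a$ from
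$\Ind(\Amc)$, we write $\Tmc,\Amc\models q(\vec a)$ and call $\vec a$ a
\emph{certain answer} if all models of $\Tmc$ and $\Amc$ satisfy
$q(\vec a)$. \emph{Evaluating $q$ w.r.t.\ $\Tmc$} means deciding this on
input $\Amc$ and $\vec a$. For a class $\Qmc$ of queries,
\emph{$\Qmc$-evaluation w.r.t.\ $\Tmc$} is in \PTime{} or in \coNP{} if
this holds for every $q\in\Qmc$. It is \coNP-hard if this holds for
some $q\in\Qmc$, and \coNP-complete if it is \coNP-hard and in \coNP.

A \emph{tree} is an interpretation whose domain is a rooted tree, in
which each non-root element is an $r$-neighbor of its parent for
exactly one role $r$, and which has no other edges. Let $n_q$ be the
number of free variables of a PEQ $q$ plus the number of its
quantifiers.
\begin{itemize}
\item[(Q1)] If $\Imc\models q(\vec a)$ and $h$ is a homomorphism from
  $\Imc$ to $\Jmc$, then $\Jmc\models q(h(\vec a))$.
\item[(Q2)] If $\Imc\models q(\vec a)$, then $\Imc|_Y\models q(\vec a)$
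  for a set $Y$ of at most $n_q$ elements that includes $\vec a$.
\item[(Q3)] For every finite tree $\Wmc$ over a finite signature, there
  is an \ELI-concept $C_\Wmc$ such that $d\in C_\Wmc^\Imc$ iff some
  homomorphism from $\Wmc$ to $\Imc$ maps the root to $d$.
\end{itemize}
The first two facts follow by induction on $q$. For (Q3), take the
conjunction of the concept names at the root and of $\exists r.C_{\Wmc'}$
for each subtree $\Wmc'$ attached to the root by a role $r$.

A \emph{monadic Datalog$^{\neq}$ program} is a Datalog program whose
rule bodies may contain inequalities and whose intensional relations
are unary, except for a relation $\goal$ that occurs in no body. It is a
\emph{rewriting} of $(\Tmc,q)$ if, on every ABox $\Amc$, it derives
$\goal(\vec a)$ exactly when $\Tmc,\Amc\models q(\vec a)$. A fixed
program can be evaluated in polynomial time. As in the programs of
\cite[Section~4]{LW17}, a variable may range over all of $\Ind(\Amc)$,
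which we indicate by a body atom $\top(x)$. Without this convention,
not even $(\{\top\sqsubseteq A\},A(x))$ would have a rewriting.

\section{Materializability}

We recall the property that separates the two cases of the dichotomy,
called ELIQ-materializability in \cite{LW17}, and show that its failure
implies \coNP-hardness. The depth of the TBox plays no role in this
section.

\begin{definition}
  A model $\Imc$ of $\Tmc$ and $\Amc$ is a \emph{materialization} of
  $\Tmc$ and $\Amc$ if $\Imc\models C(a)$ implies
  $\Tmc,\Amc\models C(a)$ for all ELIQs $C(x)$ and all
  $a\in\Ind(\Amc)$. The TBox $\Tmc$ is \emph{materializable} if such a
  model exists for every ABox $\Amc$ consistent with $\Tmc$.
\end{definition}

\begin{example}
  The TBox $\{A\sqsubseteq\forall r.B_1\sqcup B_2\}$ is not
  materializable. Together with the ABox $\{A(a),r(a,b)\}$, it entails
  $B_1(b)\vee B_2(a)$ but neither disjunct.
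\end{example}

Every failure of materializability comes from such a disjunction, and
each copy of the offending ABox can serve as a propositional variable.

\begin{theorem}\label{thm:hard}
  ELIQ-evaluation is \coNP-hard w.r.t.\ every \ALCFI-TBox $\Tmc$ that
  is not materializable.
\end{theorem}

\begin{proof}
  Let $\Bmc$ be consistent with $\Tmc$ and have no
  materialization. Consider the first-order theory that consists of
  $\Tmc$, $\Bmc$, the inequalities between distinct individuals, and
  $\neg C(b)$ for all ELIQs $C(x)$ and $b\in\Ind(\Bmc)$ with
  $\Tmc,\Bmc\not\models C(b)$. This theory is unsatisfiable. By
  compactness, $\Tmc$ and $\Bmc$ entail a disjunction
  \[
    C_1(b_1)\vee\dots\vee C_k(b_k)
  \]
  of ELIQs none of which is entailed. Choose $k$ minimal. Then
  $k\geq2$, and for each $i$ there is a model $\Jmc_i$ of $\Tmc$ and
  $\Bmc$ that satisfies the $i$-th disjunct and no other. Using (Q2),
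  we can cut from $\Jmc_i$ an ABox $\Dmc_i$ over the symbols of $C_i$
  that is consistent with $\Tmc$ and has an individual $t_i$ with
  $\Dmc_i\models C_i(t_i)$. Take fresh role names $s$ and $r_{j,i}$ and
  put
  \[
    Q=\exists s.\Conj_{1\leq j\leq3}\ \Conj_{1\leq i\leq k}
      \exists r_{j,i}.C_i .
  \]

  We reduce the complement of 3SAT to evaluating $Q(x)$. Let $\varphi$
  be a conjunction of clauses with three literals each. We let its
  variables take values in $\{1,\dots,k\}$, reading $1$ as true and all
  other values as false. The ABox $\Amc_\varphi$ contains, disjointly,
  the ABoxes $\Dmc_1,\dots,\Dmc_k$, an individual $o$, and for each
  variable $v$ a copy $\Bmc^v$ of $\Bmc$, in which $b_i$ is called
  $b_i^v$. For each clause, with variables $v_1,v_2,v_3$, and each
  triple $(i_1,i_2,i_3)$ of values that makes its three literals false,
  we add a new individual $e$ with the assertions
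  \[
    s(o,e),\qquad r_{j,i_j}(e,b_{i_j}^{v_j}),\qquad r_{j,i}(e,t_i)
    \qquad\text{for } 1\leq j\leq3 \text{ and } i\neq i_j .
  \]
  This takes polynomial time. Call $e$ \emph{active} in a model of
  $\Amc_\varphi$ if $C_{i_j}(b_{i_j}^{v_j})$ holds for $j=1,2,3$. Since
  $C_i(t_i)$ always holds, an active $e$ makes $Q(o)$ true. Conversely,
  if $Q(o)$ is true and the fresh roles have only the asserted edges,
  then some $e$ is active.

  Suppose that $\varphi$ is unsatisfiable. In any model of $\Tmc$ and
  $\Amc_\varphi$, we can choose for each variable $v$ a value $f(v)$
  such that $C_{f(v)}(b^v_{f(v)})$ holds. The assignment $f$ falsifies
  a clause, and the corresponding $e$ is active. Thus
  $\Tmc,\Amc_\varphi\models Q(o)$.

  Now suppose that $f$ satisfies $\varphi$. Take the disjoint union of
  a copy of $\Jmc_{f(v)}$ for each $\Bmc^v$, a model of $\Tmc$ and
  $\Dmc_i$ for each $i$, and, for each remaining individual, a model of
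  $\Tmc$ that contains it. Interpret the fresh roles exactly as
  asserted. They occur neither in $\Tmc$ nor in any $C_i$, so we obtain
  a model of $\Tmc$ and $\Amc_\varphi$ in which $C_i(b_i^v)$ holds only
  for $i=f(v)$. An active $e$ would give a clause falsified by
  $f$. Thus $\Tmc,\Amc_\varphi\not\models Q(o)$.
\end{proof}

\section{Locality}\label{sec:locality}

In this section, $\Tmc$ is an \ALCFI-TBox of depth one. We first show
how to assemble a model of an ABox from models of its stars. For
materializable $\Tmc$, we then deduce the locality of certain answers
and read off the rewriting.

\subsection{Assembling Models from Stars}

The \emph{color} of an element of an interpretation is the set of
concept names from $\Tmc$ that it satisfies. Its \emph{profile} records
its color and, for each role $r$ of $\Tmc$ and each color $c$, whether
it has zero, one, or at least two $r$-neighbors of color $c$. A profile
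is \emph{realizable} if it occurs in a model of $\Tmc$. The assumption
on the depth enters the proof only through the following observation.

\begin{lemma}\label{lem:profile}
  An interpretation is a model of $\Tmc$ iff all its elements have
  realizable profiles.
\end{lemma}

\begin{proof}
  In each restriction $\exists r.C$ or $\forall r.C$ of $\Tmc$, the
  concept $C$ is a Boolean combination of concept names, so its truth
  at a neighbor depends only on the color of that neighbor. The profile
  of $d$ therefore determines whether the inclusions of $\Tmc$ hold at
  $d$. It also determines whether $d$ has at most one $r$-neighbor.
\end{proof}

Let $\Amc$ be an ABox and $a\in\Ind(\Amc)$. For each role $r$ of $\Tmc$
and each color $c$, select two $r$-neighbors of $a$ of color $c$, or all
of them if there are fewer. The \emph{star} $\Smc_a\subseteq\Amc$
consists of $a$, the selected individuals, and all assertions of $\Amc$
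over $\sig(\Tmc)$ that involve only these individuals. Then $a$ has the
same profile in $\Smc_a$ as in $\Amc$. If $\Tmc$ has $\rho$ roles and
$\gamma$ concept names, a star has at most
\[
  N=1+2\rho\cdot2^{\gamma}
\]
individuals. A model of $\Tmc$ and $\Smc_a$ is \emph{faithful} if it
gives every individual of $\Smc_a$ the color that it has in $\Amc$.

Suppose that a faithful model $\Imc_a$ is given for each
$a\in\Ind(\Amc)$. We unfold $\Imc_a$ into a tree $\Umc_a$ with root $a$,
omitting the edges at the root that the star already provides. The
elements of $\Umc_a$ are the paths $w=d_0r_1d_1\cdots r_\ell d_\ell$,
$\ell\geq0$, in which $d_0=a$, each $r_i$ is a role of $\Tmc$, each
$d_i$ with $i>0$ is an $r_i$-neighbor of $d_{i-1}$ in $\Imc_a$, and
\begin{itemize}
\item[(a)] $r_1(a,d_1)\notin\Smc_a$ if $\ell>0$;
\item[(b)] $(r_{i+1},d_{i+1})\neq(r_i^-,d_{i-1})$ for $0<i<\ell$.
\end{itemize}
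Put $\tail(w)=d_\ell$. A path $w$ has the color that $\tail(w)$ has in
$\Imc_a$, and a path $wrd$ is a child and an $r$-neighbor of
$w$. Symbols outside $\sig(\Tmc)$ are empty. Thus $\tail$ is a
homomorphism from $\Umc_a$ to $\Imc_a$. The trees are pairwise disjoint,
and $\Umc_a$ meets $\Amc$ only in $a$, where the colors agree. Let
\[
  \Umc=\Amc\cup\bigcup_{a\in\Ind(\Amc)}\Umc_a .
\]

\begin{lemma}\label{lem:glue}
  If all $\Imc_a$ are faithful, then $\Umc$ is a model of $\Tmc$ and
  $\Amc$.
\end{lemma}

\begin{proof}
  By Lemma~\ref{lem:profile}, it suffices to show that each element $w$
  of $\Umc_a$ has the same profile in $\Umc$ as $\tail(w)$ has in
  $\Imc_a$. The colors agree by construction. Fix a role $r$ of $\Tmc$.

  Let $w=d_0r_1\cdots r_\ell d_\ell$ with $\ell>0$. Each $r$-neighbor
  $d$ of $d_\ell$ gives a child $wrd$, except when $r=r_\ell^-$ and
  $d=d_{\ell-1}$, in which case the parent of $w$ takes its
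  place. Hence $\tail$ is a color-preserving bijection between the
  $r$-neighbors of $w$ and those of $d_\ell$.

  Let $w=a$ and fix a color $c$. Say that $a$ has $x$ many
  $r$-neighbors of color $c$ in $\Amc$ and $y$ many in $\Smc_a$. Let
  $z$ be the number of its $r$-neighbors $d$ of color $c$ in $\Imc_a$
  with $r(a,d)\notin\Smc_a$. The total number of $r$-neighbors of color
  $c$ is then $x+z$ in $\Umc$, by (a), and $y+z$ in $\Imc_a$, by
  faithfulness. By the choice of $\Smc_a$, either $x=y$ or both are at
  least two. So the profiles agree.
\end{proof}

\subsection{Locality and Rewritability}

Materializations of stars are faithful as soon as the ABox contains the
concept assertions that its stars entail.

\begin{definition}
  An ABox $\Amc$ is \emph{saturated} if $\Tmc,\Bmc\models A(b)$ implies
  $A(b)\in\Amc$, for all $\Bmc\subseteq\Amc$ over $\sig(\Tmc)$ with at
  most $N$ individuals, all $b\in\Ind(\Bmc)$, and all concept names $A$
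  of $\Tmc$.
\end{definition}

\begin{example}
  Let $\Tmc=\{A\sqsubseteq\exists r.A,\ \func(r)\}$, and let $\Amc$
  consist of $A(a_0)$ and a path $r(a_0,a_1),\dots,r(a_{m-1},a_m)$. Then
  $A(a_m)$ follows from $\Amc$ but from no proper sub-ABox. Every
  saturated extension of $\Amc$ contains all $A(a_i)$, because each
  step along the path involves only two individuals.
\end{example}

The next theorem says that no inference over long distances remains to
be made in a saturated ABox.

\begin{theorem}[Locality]\label{thm:locality}
  Let $\Tmc$ be a materializable \ALCFI-TBox of depth one, $q$ a PEQ,
  and $\Amc$ a saturated ABox with $\Tmc,\Amc\models q(\vec a)$. Then
  $\Tmc,\Bmc\models q(\vec a)$ for some $\Bmc\subseteq\Amc$ that has at
  most $(n_q+1)N$ individuals, including those in $\vec a$.
\end{theorem}

\begin{proof}
  If some star is inconsistent with $\Tmc$, let $\Bmc$ be that star
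  together with the individuals in $\vec a$. Otherwise, choose for each
  $a\in\Ind(\Amc)$ a materialization $\Imc_a$ of $\Tmc$ and $\Smc_a$. If
  an individual $b$ of $\Smc_a$ satisfies a concept name $A$ of $\Tmc$
  in $\Imc_a$, then $\Tmc,\Smc_a\models A(b)$, and so $A(b)\in\Amc$ by
  saturation. Thus each $\Imc_a$ is faithful, and
  Lemma~\ref{lem:glue} gives $\Umc\models q(\vec a)$.

  By (Q2), $\Umc|_Y\models q(\vec a)$ for a set $Y$ of at most $n_q$
  elements that includes $\vec a$. Let $X$ be the set of individuals $a$
  such that $\Umc_a$ meets $Y$, and let $\Bmc$ be the restriction of
  $\Amc$ to $\bigcup_{a\in X}\Ind(\Smc_a)$. Then $X$ includes $\vec a$,
  and $\Bmc$ has at most $n_qN$ individuals. Let $\Jmc$ be a model of
  $\Tmc$ and $\Bmc$. We show that $\Jmc\models q(\vec a)$.

  For $a\in X$, let $\Wmc_a$ be the finite subtree of $\Umc_a$ formed
  by its paths in $Y$ and their prefixes. By (Q3), the homomorphism
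  $\tail$ witnesses $\Imc_a\models C_{\Wmc_a}(a)$. As $\Imc_a$ is a
  materialization, $\Tmc,\Smc_a\models C_{\Wmc_a}(a)$, and as
  $\Smc_a\subseteq\Bmc$, it follows that $\Jmc\models C_{\Wmc_a}(a)$. By
  (Q3) again, there is a homomorphism $h_a$ from $\Wmc_a$ to $\Jmc$ with
  $h_a(a)=a$. Every fact of $\Umc|_Y$ either belongs to some $\Wmc_a$ or
  is an assertion of $\Amc$ about members of $X$, which belongs to
  $\Bmc$. The union of the $h_a$ therefore maps $\Umc|_Y$
  homomorphically to $\Jmc$ and fixes $\vec a$. Now apply (Q1).
\end{proof}

\begin{theorem}\label{thm:datalog}
  If $\Tmc$ is a materializable \ALCFI-TBox of depth one and $q$ is a
  PEQ, then $(\Tmc,q)$ has a monadic Datalog$^{\neq}$ rewriting.
\end{theorem}

\begin{proof}
  Take a unary intensional relation $A'$ for each concept name $A$ of
  $\Tmc$. For an ABox $\Bmc$, read its individuals as variables, and let
  $\body(\Bmc)$ be the conjunction of its assertions, with each concept
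  name $A$ of $\Tmc$ replaced by $A'$, of the atoms $\top(b)$ for
  $b\in\Ind(\Bmc)$, and of the inequalities between distinct
  individuals. The program $\Pi$ has the following rules:
  \begin{enumerate}
  \item[(1)] $A'(x)\leftarrow A(x)$, for each concept name $A$ of
    $\Tmc$;
  \item[(2)] $A'(b)\leftarrow\body(\Bmc)$, for each such $A$, whenever
    $\Bmc$ is over $\sig(\Tmc)$, has at most $N$ individuals, and
    $\Tmc,\Bmc\models A(b)$;
  \item[(3)] $\goal(\vec b)\leftarrow\body(\Bmc)$, whenever $\Bmc$ is
    over $\sig(\Tmc)\cup\sig(q)$, has at most $(n_q+1)N$ individuals,
    and $\Tmc,\Bmc\models q(\vec b)$.
  \end{enumerate}
  Up to renaming variables, there are finitely many rules.

  Run $\Pi$ on an ABox $\Amc$, and let $\Jmc$ be a model of $\Tmc$ and
  $\Amc$. By induction on derivations, $\Jmc$ satisfies $A(a)$ whenever
  $A'(a)$ is derived, and $q(\vec a)$ whenever $\goal(\vec a)$ is
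  derived. Indeed, a match of $\body(\Bmc)$ is injective, so the
  induction hypothesis makes $\Jmc$ a model of a renamed copy of
  $\Bmc$. Thus $\Pi$ returns only certain answers.

  Conversely, let $\Tmc,\Amc\models q(\vec a)$, and let $\Amc^*$ extend
  $\Amc$ with $A(a)$ for each derived $A'(a)$. By the rules (1),
  $\body(\Bmc)$ holds under the identity assignment for every
  $\Bmc\subseteq\Amc^*$. By the rules (2), $\Amc^*$ is therefore
  saturated. Since $\Tmc,\Amc^*\models q(\vec a)$,
  Theorem~\ref{thm:locality} yields $\Bmc\subseteq\Amc^*$ with at most
  $(n_q+1)N$ individuals and $\Tmc,\Bmc\models q(\vec a)$. Deleting the
  assertions with symbols outside $\sig(\Tmc)\cup\sig(q)$ preserves this
  entailment. Hence a rule (3) derives $\goal(\vec a)$.
\end{proof}

\section{Dichotomy}

Theorems~\ref{thm:hard} and~\ref{thm:datalog} already give the
alternative between rewritability and \coNP-hardness. It remains to add
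membership in \coNP. This is known for much more expressive DLs
\cite{GLHS08}, but at depth one it also follows from
Lemma~\ref{lem:glue}.

\begin{lemma}\label{lem:upper}
  PEQ-evaluation is in \coNP{} w.r.t.\ every \ALCFI-TBox $\Tmc$ of
  depth one.
\end{lemma}

\begin{proof}
  Fix a PEQ $q$. Call a tree over $\sig(\Tmc)$ \emph{good} if its
  non-root elements have realizable profiles. Its \emph{summary}
  consists of the profile of its root and the rooted isomorphism types
  of its restrictions to the root and at most $n_q$ further
  elements. The summaries of good trees form a finite set that depends
  only on $\Tmc$ and $q$. A \emph{forest over $\Amc$} is obtained from
  $\Amc$ by disjointly attaching at each individual $a$ a good tree
  whose root color includes the color of $a$.

  If $\Tmc,\Amc\not\models q(\vec a)$, then some forest over $\Amc$ is
  a model of $\Tmc$ that refutes $q(\vec a)$. To see this, let $\Imc$ be
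  any countermodel. Extend $\Amc$ by giving each individual its color
  in $\Imc$, and apply Lemma~\ref{lem:glue} to the extended ABox with
  $\Imc_a=\Imc$ for all $a$. The model $\Umc$ is a forest over $\Amc$,
  and $\tail$ maps it homomorphically to $\Imc$, fixing the
  individuals. By (Q1), $\Umc\not\models q(\vec a)$.

  To certify $\Tmc,\Amc\not\models q(\vec a)$, we guess for each
  individual the summary of a good tree with a suitable root
  color. Together with $\Amc$, the summaries determine the profiles of
  the individuals in the forest, and thus by Lemma~\ref{lem:profile}
  whether it is a model of $\Tmc$. They also determine, up to renaming
  non-root elements, its restrictions to at most $n_q$ individuals and
  at most $n_q$ further elements from each of their trees. By (Q1) and
  (Q2), $q(\vec a)$ holds in the forest iff it holds in one of these
  polynomially many structures of bounded size. Both tests take
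  polynomial time.
\end{proof}

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
  Let $\Tmc$ be an \ALCFI-TBox of depth one, and let $\Qmc$ be any of
  the classes PEQ, CQ, and ELIQ.
  \begin{itemize}
  \item If $\Tmc$ is materializable, then $(\Tmc,q)$ has a monadic
    Datalog$^{\neq}$ rewriting for every $q\in\Qmc$, and
    $\Qmc$-evaluation w.r.t.\ $\Tmc$ is in \PTime.
  \item Otherwise, $\Qmc$-evaluation w.r.t.\ $\Tmc$ is \coNP-complete.
  \end{itemize}
\end{theorem}

\begin{proof}
  Every ELIQ is a CQ and every CQ is a PEQ. The first point thus
  follows from Theorem~\ref{thm:datalog}, and the second from
  Theorem~\ref{thm:hard} and Lemma~\ref{lem:upper}.
\end{proof}

\section{Discussion}

We have derived the tractable half of the dichotomy for \ALCFI-TBoxes of
depth one from a single model construction, which uses materializations
of bounded ABoxes only and treats all PEQs at once. We close with three
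remarks on the reach of the argument.

\smallskip\noindent
(1) If $\Tmc$ has no functionality statements, the inequalities can be
deleted from $\Pi$. Only soundness needs checking. Let $h$ be any
homomorphism from $\Bmc$ to a model $\Jmc$ of $\Tmc$. On pairs $(d,b)$
with $d$ in $\Jmc$ and $b\in\Ind(\Bmc)$, interpret all symbols according
to the first component. Then $(d,b)$ satisfies the same concepts as $d$,
so this is a model of $\Tmc$. The map $b\mapsto(h(b),b)$ sends $\Bmc$
injectively into it, and the projection to $\Jmc$ is a homomorphism. By
(Q1), $\Tmc,\Bmc\models q(\vec b)$ thus implies
$\Jmc\models q(h(\vec b))$ for every PEQ $q$.

\smallskip\noindent
(2) Functionality is the only reason why profiles count up to two. Suppose
that $\Tmc$ also contains qualified number restrictions, still at depth
one, and let $m\geq2$ exceed all numbers in them. If profiles count up
to $m$ and stars select up to $m$ neighbors for each role and color, the
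proofs apply with $N=1+m\rho\cdot2^\gamma$. Hence
Theorem~\ref{thm:dichotomy} holds for $\mathcal{ALCQI}$-TBoxes of depth
one. With Datalog$^{\neq}$ in place of its monadic fragment, a dichotomy
for these TBoxes is contained in \cite{HLPW17a}.

\smallskip\noindent
(3) At higher depth, colors would have to record compound concepts such
as $\forall r.\exists s.\neg A$. ELIQs do not determine the truth of such
concepts, so materializations of overlapping stars need not agree on
them. Some obstacle is unavoidable: unless $\PTime=\textup{NP}$, the
dichotomy fails for $\mathcal{ALCF}$-TBoxes of depth three
\cite[Section~7]{LW17}.

\end{document}
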